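# Moving the Origin of Scalable Classifiers: Sharp Conformal Guarantees for Offsets Tuned on the Calibration Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalable classifier comes with a conformal score and a conformal safety region. Both depend on where the zero of the scale is placed, although the family of classifiers does not. We ask what remains of their guarantees when this origin, or more generally $K$ offsets attached to classes or labels, is chosen after seeing the $n$ calibration points. For exchangeable data the error can be multiplied by $K$. For independent data we identify the worst distribution exactly, for every $n$ and every error level below $1/K$: however the labels depend on one another, nothing is worse than $K$ equally likely classes. At every level $\varepsilon$, tuning raises the error to at most about $\varepsilon+\sqrt{2K\varepsilon/n}$ when $n\varepsilon\gg K$. The constant is sharp for many offsets and small $\varepsilon$, and we find the limiting multi-class constant at each fixed $\varepsilon$. For this problem, the result removes the logarithmic factor of the sampling-and-discarding bound.

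## 1 Introduction

### 1.1 Context

Conformal prediction [1] turns a score into a set predictor with a prescribed error rate, provided the score is fixed before calibration. Carlevaro, Alamo, Dabbene and Mongelli [2] showed that a scalable classifier [3] supplies its own score. They used it to build a *conformal safety region* (CSR), a set of inputs on which the unsafe label is rarely met. They left the multi-class and multi-label cases for future work.

Their score contains a hidden choice. The predictors $f(x,\rho)$ and $f(x,\rho+c)$ describe the same family of classifiers, yet they give different scores and different CSRs. A user who wants a large region will try several values of $c$ and keep the best. With several labels, there is one such choice per label.

Earlier work gives partial answers about the cost of doing so. Wald [4] obtained exact guarantees for boxes when the number of points cut off by each face is fixed in advance. Frey [5] treated the data-driven choice for intervals on the line and found a correction of about $1.12\sqrt{\varepsilon/n}$. For general tuning of conformal scores, uniform convergence gives losses of order $\sqrt{K/n}$ [6, 7], without sharp constants. Validity can also be restored by modifying the conformal procedure [8]. Recent work gives examples in which other forms of calibration reuse fail [9, 10].

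The closest explicit bound comes from scenario optimization. Suppose a convex program has $K$ variables and $r$ of its $n$ sampled constraints are discarded, by any rule that leaves them violated. Campi and Garatti [11] proved that the violation probability $V$ of the solution satisfies

$$\Pr\{V>p\}\le\binom{r+K-1}{r}\sum_{i=0}^{r+K-1}\binom ni p^i(1-p)^{n-i}.\tag{1}$$

For $r\approx n\varepsilon\gg K$, this certifies an excess error of order $\sqrt{K\varepsilon\ln(n\varepsilon/K)/n}$. The combinatorial factor can be dropped for a particular discarding scheme [12], but that scheme leaves no freedom to choose the discarded points.

### 1.2 Contribution

We study the largest error $V^*$ that any choice of $K$ offsets can produce while making at most $r$ calibration errors. Under exchangeability alone the union bound is exact (Section 3.1). For independent data we prove three results.

- For every $n$, $r$ and $p<1/K$, the probability $\Pr\{V^*>p\}$ is largest for $K$ equally likely classes (Section 3.2).
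- For every distribution and every $p>r/n$, with $\Gamma_K$ a sum of $K$ independent standard exponential variables (Section 3.3),
$$\Pr\{V^*>p\}\le 2\Pr\Big\{\Gamma_K>np-r-r\ln\frac{np}{r}\Big\}.$$
The threshold on the right is a Poisson relative entropy, so each offset costs about one nat. In (1) it costs about $\ln(r/K)$ nats.
- One nat per offset is asymptotically necessary at small error levels. At a fixed level we determine the limiting multi-class constant (Section 3.4).

The nearest precedent we know for the first result is due to Adler and Brown [13]. They identified a least favourable distribution for the Gaussian limit of the bivariate Kolmogorov–Smirnov statistic. Our comparison holds in every dimension and in finite samples.

Section 2 fixes the notation, Section 3 contains the results and their proofs, and Section 4 evaluates the bounds for a multi-label safety region.

## 2 Background: Scalable Classifiers and Their Conformal Regions

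### 2.1 Scalable Classifiers

A scalable classifier predicts the safe label $+1$ when $f(x,\rho)<0$ and the unsafe label $-1$ otherwise. The function $\rho\mapsto f(x,\rho)$ is continuous and strictly increasing, and it has a root $\bar\rho(x)$. The inputs declared safe at scale $\rho$ form the set

$$\mathcal S(\rho)=\{x:\bar\rho(x)>\rho\}.$$

Moving the origin of the scale to $c$ replaces $\bar\rho$ by $\bar\rho-c$.

### 2.2 Conformal Prediction

Let $z_i=(x_i,y_i)$, $1\le i\le n$, be calibration points and let $z=(x,y)$ be a test point, all with law $P$. For $\varepsilon\in[1/(n+1),1)$, put

$$r=\lfloor\varepsilon(n+1)\rfloor-1.\tag{2}$$

Given a score $s$, let $s_\varepsilon$ be the $(r+1)$-th largest calibration score. The conformal set is $\{y:s(x,y)\le s_\varepsilon\}$. For a fixed score and exchangeable data, it misses the true label with probability at most $\varepsilon$.

The score of [2] is $s(x,y)=-y\bar\rho(x)$, and its CSR is $\mathcal S_\varepsilon=\mathcal S(|s_\varepsilon|)$. This region has the *error coverage* property $\Pr\{y=-1,\ x\in\mathcal S_\varepsilon\}\le\varepsilon$.

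Unless (2) is invoked, $r$ below is any integer with $0\le r<n$.

## 3 Offset Scores and the Price of Tuning Them

### 3.1 Offset Scores and Admissible Thresholds

**Definition 1 (Scales and Offset Score).** A *system of scales* consists of $K$ measurable functions $g_1,\dots,g_K$ of $z$ with values in $[-\infty,\infty)$. It is *exclusive* if at most one of them is finite at each $z$. For $t\in\mathbb R^K$, put

$$A(t)=\bigcup_{j=1}^K\{z:g_j(z)>t_j\},\qquad V(t)=P(A(t)),\qquad N(t)=\#\{i:z_i\in A(t)\}.$$

When $\max_jg_j$ is finite, the score with offsets $c\in\mathbb R^K$ is $s_c(z)=\max_j\,(g_j(z)-c_j)$.

The conformal predictor built on $s_c$ errs exactly on $A(c+s_\varepsilon\mathbf 1)$, which contains at most $r$ calibration points.

**Definition 2 (Tuned Error).** A vector $t$ is *admissible* if $N(t)\le r$. The *tuned error* is

$$V^*=\sup\{V(t):t\text{ admissible}\}.$$

No choice of offsets has error above $V^*$. Conversely, if $t$ is admissible, the offsets $c=t$ give $s_\varepsilon\le0$ and hence error at least $V(t)$. So $V^*$ is precisely the worst error that tuning can produce.

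Since $A(t')\uparrow A(t)$ as $t'\downarrow t$, all suprema over $t$ below can be restricted to $\mathbb Q^K$. In particular, they are measurable.

**Example 1 (Binary).** Let $g_1=\bar\rho(x)$ when $y=-1$ and $g_2=-\bar\rho(x)$ when $y=+1$. Here and below, unspecified values are $-\infty$. The offsets $(c,-c)$ give the score of [2] with origin $c$. Adding a constant to both offsets does not change the predictor, so choosing the origin is the exclusive case with $K=2$.

**Example 2 (Multi-class).** Take one scalable classifier per class and let $g_j=-\bar\rho_j(x)$ when $y=j$. This system is exclusive.

**Example 3 (Multi-label).** Let $y\in\{-1,+1\}^L$ record $L$ safety requirements, and use the score $\max_l\,[-y_l(\bar\rho_l(x)-c_l)]$. On the region

$$\mathcal S_\varepsilon=\{x:\bar\rho_l(x)>c_l+|s_\varepsilon|\text{ for all }l\},$$

the conformal set contains only the all-safe vector. Let $g_l=\bar\rho_l(x)$ when $y_l=-1$. The event that $x\in\mathcal S_\varepsilon$ and some requirement fails lies in $A(c+s_\varepsilon\mathbf 1)$, and $c+s_\varepsilon\mathbf 1$ is admissible. Error coverage is therefore governed by $K=L$ scales, which may overlap arbitrarily. Coverage of the whole label vector is governed by $2L$ scales.

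We first settle the case where only exchangeability is assumed.

**Proposition 1.** *Let $z_1,\dots,z_n,z$ be exchangeable and let $\hat t$ be an admissible vector chosen from the calibration set. Then*

$$\Pr\{g_j(z)>\hat t_j\}\le\frac{r+1}{n+1}\ \text{ for each }j,\qquad \Pr\{z\in A(\hat t)\}\le\min\Big\{1,\frac{K(r+1)}{n+1}\Big\}.$$

*The second bound is attained by an exclusive system.*

*Proof.* Call one of the $n+1$ points $j$-extreme if at most $r$ other points have a value of $g_j$ at least as large as its own. At most $r+1$ points are $j$-extreme, and $g_j(z)>\hat t_j$ forces $z$ to be one of them. Exchangeability gives the first bound, and summing gives the second.

For equality, fix $n+1$ points with distinct scale values, divided as evenly as possible among $K$ classes, and present them in random order. The calibration set reveals which point is missing. Suppose it is among the $r+1$ highest in its class $j$. Place $c_j$ just below its value and take the other offsets large. Then $s_\varepsilon\le0$ and the missing point has a positive score, so it is not covered. There are $\min\{n+1,K(r+1)\}$ such points. ∎

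In Example 1, the first bound shows that the error coverage of the binary CSR survives any choice of origin. The second shows that the miscoverage of the conformal set can double.

From now on, the data are independent and identically distributed.

### 3.2 The Least Favourable Distribution

**Definition 3 (Reference Model).** Let $z=(J,U)$, where $J$ takes the values $1,\dots,K$ with positive probabilities $\pi_1,\dots,\pi_K$, and $U$ is independent of $J$ and uniform on $(0,1)$. Put $g_J(z)=-U$. We write $\Pr_0$ for the case $\pi_j=1/K$.

**Example 4.** The reference model occurs in Example 1 with $\bar\rho(x)=yU$, and in Example 2 with $y=J$ and $\bar\rho_j(x)=U$. For Example 3, let only requirement $J$ fail, and put $\bar\rho_J(x)=-U$ and $\bar\rho_l(x)=2$ for $l\ne J$.

On $[-1,0]^K$ we have $V(t)=-\sum_j\pi_jt_j$, and the admissible vectors form a closed set. So $V^*$ is attained at some $t$ in this cube. The offsets $c=t$ give $s_\varepsilon=0$, since otherwise $t+s_\varepsilon\mathbf 1$ would be admissible with a larger error. The multi-label CSR then equals $A(t)$. Thus the error $V^*$ is produced by the ordinary rule of making the CSR as large as possible.

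To compare a general system with the reference model, we cut $A(t)$ into successive slices, as in Wald's construction [4]:

$$v_j(t)=P\{g_j>t_j,\ g_l\le t_l\text{ for all }l<j\},\qquad\sum_jv_j(t)=V(t).$$

**Proposition 2.** *For every finite nonempty $T\subset\mathbb R^K$,*

$$P\Big(\bigcap_{t\in T}A(t)\Big)\ge\sum_{j=1}^K\min_{t\in T}v_j(t).$$

*Proof.* Let $\bar t$ be the coordinatewise maximum of $T$. The intersection contains $A(\bar t)$, whose probability is $\sum_jv_j(\bar t)$. Given $j$, choose $t\in T$ with $t_j=\bar t_j$. Since $t_l\le\bar t_l$ for $l<j$, we have $v_j(\bar t)\ge v_j(t)$. ∎

The next step is the standard fact that the upper orthant order is preserved by independent sums [14]. We include the proof.

**Proposition 3.** *Let $A_1,\dots,A_m$ be events under $P$ and $B_1,\dots,B_m$ events under $Q$. Assume that $P(\bigcap_{i\in I}A_i)\ge Q(\bigcap_{i\in I}B_i)$ for every nonempty $I$. Let $N(A_i)$ and $N(B_i)$ be the counts in i.i.d. samples of equal size from $P$ and $Q$. Then, for all real $k_1,\dots,k_m$,*

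$$\Pr\{N(A_i)\ge k_i\text{ for all }i\}\ge\Pr\{N(B_i)\ge k_i\text{ for all }i\}.$$

*Proof.* Round each $k_i$ up to an integer. Each count vector is a sum of independent indicator vectors. Replace those of $Q$ by those of $P$ one at a time, conditioning on all the others.

If some count is short of its target by two or more, the event fails under both laws. Otherwise, let $I$ index the counts that are short by one. The event holds exactly when the remaining point belongs to every set indexed by $I$, and this is at least as likely under $P$. ∎

Together, the two propositions identify the worst case.

**Theorem 4 (Equally Likely Classes Are Least Favourable).** *For every distribution, every system of $K$ scales and every $0\le p<1/K$,*

$$\Pr\{V^*>p\}\le{\Pr}_0\{V^*>p\}.$$

*Proof.* In the model $\Pr_0$, put $B(w)=\{U<Kw_J\}$ for $w\in[0,1/K]^K$. These are its error sets, and

$${\Pr}_0\Big(\bigcap_{i\in I}B(w^i)\Big)=\sum_j\min_{i\in I}w^i_j.\tag{3}$$

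List the rational vectors with $V(t)>p$ as $t^1,t^2,\dots$. If there are none, the claim is trivial. Put $w^i_j=\min\{v_j(t^i),1/K\}$. Either no coordinate is truncated or some coordinate equals $1/K$. In both cases $\sum_jw^i_j>p$.

By Proposition 2 and (3), Proposition 3 applies and gives

$$\Pr\{N(t^i)>r\text{ for }i\le m\}\ge{\Pr}_0\{N(B(w^i))>r\text{ for }i\le m\}\ge{\Pr}_0\{V^*\le p\}.$$

As $m\to\infty$, the left side decreases to $\Pr\{V^*\le p\}$. ∎

**Corollary 5.** *For the binary score with a tuned origin and $0<p<1/2$, the maximum of $\Pr\{V^*>p\}$ over all distributions and scalable classifiers is*

$$1-\sum_{\substack{a,b>r\\a+b\le n}}\frac{n!\,p^{a+b}(1-2p)^{n-a-b}}{a!\,b!\,(n-a-b)!}\left[1-\binom{a+b}{r}\Big/\binom{a+b}{a}\right].$$

*Proof.* By Theorem 4 and Example 4, it suffices to compute under $\Pr_0$. Almost surely, $V^*\le p$ holds exactly when the path $w\mapsto N(B(w,p-w))$, $0\le w\le p$, stays above $r$.

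Condition on its initial value $b$ and its final value $a$, which are multinomial counts. The path makes $a$ steps up and $b$ steps down in uniformly random order. For $a,b>r$, the reflection principle shows that $\binom{a+b}{r}$ of the $\binom{a+b}{a}$ orders reach $r$. ∎

**Remark 1 (On the range of $p$).** The restriction in Theorem 4 cannot be dropped. Take $K=2$, $n=1$ and $r=0$. If $g_2=-g_1$ has a continuous law, then $V^*=1$. Under $\Pr_0$, however, $V^*$ is uniform on $(1/2,1)$.

### 3.3 An Analytical Bound at Every Level

The restriction disappears when the sample size is Poisson, because the reference classes then need not share a total mass of one. A *Poisson sample* will mean $\nu$ independent draws from $P$, with $\nu$ an independent Poisson variable of mean $n$. Its counts are denoted by $\tilde N(t)$.

Let $\Pi(u)$ count the points of a unit-rate Poisson process in $[0,u)$. For $\lambda>0$, put $\alpha=1-e^{-\lambda}$, so that $\lambda-\lambda^2/2\le\alpha<\lambda$. The exponential law in the next statement is classical [15].

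**Proposition 6.** *Let $Z$ be the maximum of $X(u)=\alpha u-\lambda\Pi(u)$ over $u\ge0$. Let $\tau$ be its first maximizer and $a=\Pi(\tau)$. Then $Z$ is standard exponential, and*

$$\Pr\{\tau>u\}\le e^{-u(1-e^{-\lambda/2})^2/2},\qquad\mathbb Ea=\frac1{e^\lambda-1-\lambda},\qquad\mathbb E\tau=e^\lambda\,\mathbb Ea.$$

*Proof.* The process $X$ is upper semicontinuous and tends to $-\infty$, so the maximum is attained. The martingale $e^{X}$ starts at one, tends to zero and has no upward jumps. Optional stopping gives $\Pr\{Z\ge b\}=e^{-b}$ for $b\ge0$.

If $\tau>u$, then $X$ is nonnegative at some time after $u$. Given $X(u)$, this has probability at most $\min\{1,e^{X(u)}\}\le e^{X(u)/2}$. Taking expectations gives the tail bound. Since $Z\ge0$ implies $a\le\tau$, both means are finite.

The parameter $\kappa=\lambda/\alpha$ increases smoothly from $1$ to $\infty$ with $\lambda$, and

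$$m(\kappa):=\mathbb E\max_{u\ge0}\,(u-\kappa\Pi(u))=1/\alpha.$$

For every $\kappa'>1$ we have $m(\kappa')\ge\mathbb E\tau-\kappa'\mathbb Ea$, with equality at $\kappa'=\kappa$. Hence $\mathbb Ea=-m'(\kappa)=1/(e^\lambda-1-\lambda)$. The identity $\alpha\mathbb E\tau-\lambda\mathbb Ea=1$ then gives $\mathbb E\tau$. ∎

**Proposition 7.** *For every distribution, every system of $K$ scales and every $\lambda>0$, the variable*

$$\sup_t\,[\alpha nV(t)-\lambda\tilde N(t)]$$

*is stochastically no larger than $\Gamma_K$.*

*Proof.* Let $P^\circ$ draw from $P$ with probability $1/K$, and otherwise return a dummy point that lies in no $A(t)$. By Proposition 2 and (3), the hypothesis of Proposition 3 holds for any finitely many sets $A(t)$ under $P^\circ$ and the corresponding sets $B(v(t)/K)$ under $\Pr_0$.

Average its conclusion over a Poisson sample size of mean $nK$. The first family of counts becomes $\tilde N(t)$. The second becomes $\sum_j\Pi_j(nv_j(t))$, with independent unit-rate processes $\Pi_j$. Use the targets $(\alpha nV(t)-b)/\lambda$. Since $V(t)=\sum_jv_j(t)$, for finite $T$ we obtain

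$$\Pr\Big\{\max_{t\in T}\,[\alpha nV(t)-\lambda\tilde N(t)]\le b\Big\}\ge\Pr\Big\{\sum_j\max_{u\ge0}\,[\alpha u-\lambda\Pi_j(u)]\le b\Big\}.$$

By Proposition 6, the right side equals $\Pr\{\Gamma_K\le b\}$. Let $T$ increase to $\mathbb Q^K$. ∎

Two elementary devices bring us back to a fixed sample size. Put $\beta_n=e^{-n}n^n/n!\le(2\pi n)^{-1/2}$ and $\omega_n=1/(1-\beta_n)$, so that $\omega_n\to1$.

**Proposition 8.** *i) Suppose a property of samples is preserved by deleting points, or is preserved by adding points. Its probability for a sample of size $n$ is at most twice its probability for a Poisson sample.*

*ii) For any admissible $\hat t$ chosen from the calibration set, a Poisson sample can be coupled with that set so that*

$$\mathbb E\tilde N(\hat t)\le(1-\beta_n)r+\beta_n\,n\,\mathbb EV(\hat t).$$

*Proof.* i) The probability is monotone in the sample size. Both $\Pr\{\nu\le n\}$ and $\Pr\{\nu\ge n\}$ are at least $1/2$, because the integer $n$ is a median of $\nu$ [16].

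ii) Shuffle the calibration set, append fresh draws, and keep the first $\nu$ points. We have $\mathbb E(\nu-n)_+=\mathbb E(n-\nu)_+=n\beta_n$. So, given the calibration set, each of its points is kept with probability $1-\beta_n$, and on average $n\beta_n$ fresh points are added. ∎

To state the bound, define

$$h(r,b)=\sup_{\lambda>0}\,[(1-e^{-\lambda})b-\lambda r].$$

This equals $b-r-r\ln(b/r)$ for $b\ge r$, with $h(0,b)=b$, and it vanishes for $b\le r$.

**Theorem 9 (One Nat per Offset).** *For every distribution and every system of $K$ scales:*

*i) $\Pr\{V^*>p\}\le2\Pr\{\Gamma_K>h(r,np)\}$ for all $p\ge0$.*

*ii) If $r$ is given by (2), then*

$$\mathbb EV^*\le\varepsilon+\omega_n\sqrt{\frac{2K\varepsilon}{n}}+\frac{2\omega_n^2K}{n}.$$

*iii) If instead $0\le r\le n\varepsilon-\omega_n\sqrt{2Kn\varepsilon}$, then $\mathbb EV^*\le\varepsilon$. Marginal coverage then holds at level $\varepsilon$ for every rule of choosing the offsets.*

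*Proof.* i) The property $V^*>p$ is preserved by deleting points. In a Poisson sample, it forces the supremum in Proposition 7 to exceed $\alpha np-\lambda r$. Apply Propositions 7 and 8 i), and optimize over $\lambda$.

For ii) and iii), let $\hat t$ be an admissible choice and put $b=n\mathbb EV(\hat t)$. Propositions 7 and 8 ii) give

$$K\ge\alpha b-\lambda[(1-\beta_n)r+\beta_nb]\ge\lambda(1-\beta_n)(b-r)-\lambda^2b/2.$$

Optimizing over $\lambda$ yields

$$b\le r+\omega_n\sqrt{2Kb}.\tag{4}$$

By choosing rational near-maximizers, (4) also holds for $b=n\mathbb EV^*$.

From (4) we get $\sqrt b\le\sqrt r+\omega_n\sqrt{2K}$. Substituting this into (4) and using $r\le n\varepsilon$ proves ii). The function $b\mapsto b-\omega_n\sqrt{2Kb}$ is strictly increasing from its positive zero onwards. Under the hypothesis of iii), $b>n\varepsilon$ would therefore contradict (4). ∎

**Remark 2 (On the scope of the bound).** Only admissibility was used. The theorem therefore also covers arbitrary increasing bijections of the scales fitted on the calibration set, and unions of safety regions from $K$ different scalable classifiers.

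The error set must, however, be a union. With $g_2=-g_1$ uniform, the intersections $\{g_1>t_1\}\cap\{g_2>t_2\}$ are intervals. The largest interval free of sample points has mass of order $(\ln n)/n$, so the analogous bound fails for intersections.

### 3.4 Sharpness of the Bound

Let $W$ be a standard Brownian motion, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Integrating the classical law of the maximum with drift gives

$$M(\mu):=\mathbb E\max_{0\le s\le1}(W_s-\mu s)=\varphi(\mu)-\mu\Phi(-\mu)+\frac{2\Phi(\mu)-1}{2\mu},$$

extended by continuity at zero. Put

$$D(\varepsilon)=\min_{\mu\in\mathbb R}\,[\mu\varepsilon+M(\mu)].$$

The minimum exists for $0<\varepsilon<1$, because $M(\mu)\ge\max\{0,-\mu\}$.

**Theorem 10 (Sharp Constants).** *Let $K\to\infty$ and $n/K\to\infty$.*

*i) Suppose $r/n\to0$, and define $p^*$ by $h(r,np^*)=K$. Then*

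$$\sup\,\Pr\Big\{V^*-\frac rn>\xi\Big(p^*-\frac rn\Big)\Big\}\longrightarrow\begin{cases}1&\text{if }\xi<1,\\0&\text{if }\xi>1.\end{cases}$$

*The supremum is over all distributions and systems of scales. The limit is the same if only exclusive systems are allowed.*

*ii) Fix $\varepsilon\in(0,1)$ and let $r$ be given by (2). With the supremum over all distributions and exclusive systems,*

$$\sqrt{n/K}\,\big(\sup\mathbb EV^*-\varepsilon\big)\longrightarrow D(\varepsilon).$$

*With arbitrary systems allowed, every limit point lies between $D(\varepsilon)$ and $\sqrt{2\varepsilon}$.*

Numerically, $D(\varepsilon)/\sqrt{2\varepsilon}$ is about $0.9999$ at $\varepsilon=0.05$ and $0.997$ at $\varepsilon=0.1$.

*Proof.* **A construction for both lower bounds.** The property $V^*\le p$ is preserved by adding points. By Proposition 8 i), lower bounds holding with probability tending to one may be proved for a Poisson sample.

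Take the reference model with $\pi_K=\eta$ and the other probabilities equal. Put $\ell=n(1-\eta)/(K-1)$. Then, with independent processes $\Pi_j$,

$$nV^*=\max\Big\{\sum_ju_j:\ \sum_j\Pi_j(u_j)\le r,\ \ u_j\in[0,\ell]\text{ for }j<K,\ \ u_K\in[0,n\eta]\Big\}.$$

For $j<K$, choose $\tau_j\in[0,\ell]$ as a function of $\Pi_j$. Put $a_j=\Pi_j(\tau_j)$ and $R=\sum_{j<K}a_j$. The last class absorbs the unused errors: if $R\le r$, let $T$ be the $(r-R+1)$-th point of $\Pi_K$. On the event $\{R\le r,\ T\le n\eta\}$,

$$nV^*-r\ge\sum_{j<K}(\tau_j-a_j)+\big(T-(r-R)\big).\tag{5}$$

Given $R\le r$, the last term has mean one and variance at most $r+1$.

**Part i).** Let $\xi>1$. The function $h(r,\cdot)$ is convex and vanishes at $r$, so $h(r,r+\xi(np^*-r))\ge\xi K$. The limit zero follows from Theorem 9 i) and the fact that $\Gamma_K/K\to1$ in probability.

Let $\xi<1$ and take $\eta=1/2$. Passing to subsequences, we may assume that $r/K$ either tends to zero or stays bounded away from zero.

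In the first case $np^*/K\to1$. Let $\tau_j$ be the smaller of $\ell$ and the first point of $\Pi_j$. Then $R=0$ and $nV^*\ge\sum_{j<K}\tau_j=(1+o_P(1))K$, as required.

In the second case, fix $\gamma\in(0,1)$ with $\gamma>\xi$, and define $\lambda$ by $e^\lambda-1-\lambda=K/(\gamma r)$. Then $\lambda$ is bounded and $\lambda^2\asymp K/r$. For the pair $(\tau,a)$ of Proposition 6,

$$\mathbb Ea=\frac{\gamma r}K,\qquad\mathbb E(\tau-a)=\frac{\gamma r}{K}(e^\lambda-1)\asymp\frac1\lambda.$$

The tail bound of that proposition shows that $\lambda^2\tau$ is bounded in $L^2$. Hence so are $\lambda^2a$ and $\lambda(\tau-a)=Z+(\lambda-\alpha)\tau$.

Let $(\tau_j,a_j)$ be this pair for $\Pi_j$, replaced by $(0,0)$ if the maximizer exceeds $\ell$. Since $\lambda^2\ell\asymp n/r\to\infty$, the replacement has probability $o(1)$. By the Cauchy–Schwarz inequality, it changes the mean of $\lambda(\tau-a)$ by $o(1)$.

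We have $\mathbb ER\le\gamma r$ and $\operatorname{Var}R=O(r^2/K)$, so $R\le r$ with probability tending to one. The same holds for $T\le n/2$, because $r/n\to0$. Chebyshev's inequality gives

$$\sum_{j<K}(\tau_j-a_j)=(1+o_P(1))\,\gamma r(e^\lambda-1).$$

This has order $\sqrt{rK}$ and dominates the last term of (5). Finally, $h(r,re^\lambda)=K/\gamma>K$ implies $r(e^\lambda-1)>np^*-r$. As $\gamma>\xi$, part i) follows.

**Part ii), lower bound.** Let $\mu$ attain the minimum defining $D(\varepsilon)$. Let $\sigma$ be the almost surely unique maximizer of $W_s-\mu s$ on $[0,1]$. For every $\mu'$ we have $M(\mu')\ge\mathbb EW_\sigma-\mu'\mathbb E\sigma$, with equality at $\mu'=\mu$. Thus

$$\mathbb E\sigma=-M'(\mu)=\varepsilon,\qquad\mathbb EW_\sigma=D(\varepsilon).$$

Fix $\eta\in(0,1)$. Let $\tau_j$ be the first maximizer of $u-(1+\mu/\sqrt\ell)\Pi_j(u)$ on $[0,\ell]$. By the functional central limit theorem,

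$$\big(\tau_j/\ell,\ (\tau_j-a_j)/\sqrt\ell\big)\Rightarrow(\sigma,W_\sigma).$$

Doob's inequality bounds the second moments, so the means converge. Chebyshev's inequality then gives

$$R=(1-\eta)\varepsilon n+o_P(n),\qquad\sum_{j<K}(\tau_j-a_j)=\sqrt{(1-\eta)nK}\,\big(D(\varepsilon)+o_P(1)\big).$$

Since $r-R=\eta\varepsilon n+o_P(n)$, inequality (5) applies with probability tending to one. Its last term is $O_P(\sqrt n)$, which is negligible.

Now return to sample size $n$. Zero offsets show that $V^*$ is at least the $(r+1)$-th smallest of $n$ uniform variables. Hence the negative part of $nV^*-r$ has mean $O(\sqrt n)$, and

$$\liminf\sqrt{n/K}\,(\mathbb EV^*-\varepsilon)\ge\sqrt{1-\eta}\,D(\varepsilon).$$

Let $\eta\to0$.

**Part ii), upper bound.** Put $\kappa=1+\mu\sqrt{K/n}$, which is eventually positive. Let $Y(u)=u-\kappa\Pi(u)$ and $\psi(u)=\mathbb E\sup_{[0,u]}Y$.

The nondecreasing function $\psi$ is concave. Indeed, independent increments and time reversal give, for an independent copy $Y'$,

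$$\psi(u+w)-\psi(u)=\mathbb E\Big(\sup_{[0,w]}Y'+\inf_{[0,u]}Y\Big)_+,$$

and this is nonincreasing in $u$.

In an exclusive system, put $\pi_j=P\{g_j>-\infty\}$, so that $\sum_j\pi_j\le1$. Both $V$ and $\tilde N$ are sums over classes. The counts of class $j$ form a Poisson process in the time $nP\{g_j>t_j\}\le n\pi_j$. Therefore

$$\mathbb E\sup_t\,[nV(t)-\kappa\tilde N(t)]\le\sum_j\psi(n\pi_j)\le K\psi(n/K)=\sqrt{nK}\,(M(\mu)+o(1)).$$

The last step again uses the functional central limit theorem and Doob's inequality. Proposition 8 ii), applied to near-maximizers, now gives

$$(1-\kappa\beta_n)(n\mathbb EV^*-r)\le(\kappa-1)r+K\psi(n/K)=\sqrt{nK}\,(D(\varepsilon)+o(1)).$$

This holds uniformly over exclusive systems and proves the limit. The claim for arbitrary systems follows from the lower bound and Theorem 9 ii). ∎

## 4 A Worked Application: Several Safety Requirements

Consider a monitor that clears an input only when $K$ scalable classifiers, one per type of attack, all declare it safe. This is the CSR of Example 3. The attacks may occur together in any way, and the origins are tuned on the calibration set at the nominal level $\varepsilon=0.05$.

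The table gives upper bounds, at confidence $99\%$, on the probability that an input is both unsafe and cleared. The entries are evaluations of the formulas, rounded upwards.

| $K$ | $n$ | $r$ | Theorem 9 i) | Bound (1) |
|---|---|---|---|---|
| 10 | 5,000 | 249 | 0.073 | 0.084 |
| 100 | 100,000 | 4,999 | 0.063 | 0.076 |

For instance, the first entry follows from $\Pr\{\Gamma_{10}>20\}<0.005$ and $h(249,363)>20$. In the second row, the certified excess over $0.05$ is about half that given by (1). The gain grows with $r/K$. For very small $r$, bound (1) can be the better one.

In the first row, (4) bounds the error averaged over calibration sets by $0.067$, while exchangeability alone gives about $0.5$. By Theorem 9 iii), tolerating $178$ calibration errors instead of $249$ restores the level $0.05$, however the origins are chosen.

## 5 Conclusions

The origin of a single binary scalable classifier can be tuned freely without harming the error coverage of its CSR. Coverage of the conformal set, and error coverage with several labels, do pay a price. For independent data, that price is largest for equally likely classes at all error levels below $1/K$. For many offsets and small error levels, it amounts to one nat per offset.

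Two questions remain open. We have not identified the least favourable distribution for $p\ge1/K$. For overlapping labels at a fixed $\varepsilon$, we have only located the limiting constant between $D(\varepsilon)$ and $\sqrt{2\varepsilon}$.
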